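# ON THE INTEGRATION OF THE KERNEL OF A QUASIDIFFERENTIABLE FUNCTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

At each point, the directional derivative of a quasidifferentiable function is a difference of two sublinear functions. We ask when the function itself is a difference of two functions with sublinear directional derivatives. For a locally Lipschitz quasidifferentiable function on an open subset of $\mathbf R^n$, this is so if minimal quasidifferentials can be chosen upper semicontinuously. It is also so if there is a least quasidifferential at every point, as there always is in the plane, and Xia's superderivative is upper semicontinuous. The two functions then reproduce the kernel at every point. Both results follow from a characterization of the upper semicontinuous mappings that are, up to pointwise translations, subdifferentials of locally Lipschitz subdifferentiable functions. For $n\ge2$, examples show that minimality cannot be omitted and that semicontinuity cannot be weakened to the first Baire class.

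**Key words:** Quasidifferentiable function, kernel, minimal pair, subdifferentiable function, integration of set-valued mappings, upper semicontinuity.

## 1. INTRODUCTION

Let $S\subset\mathbf R^n$ be open. A function $h$ is called *subdifferentiable* on $S$ if at every $x\in S$ the derivative $h'(x;\cdot)$ exists and is the support function of a compact convex set $\partial h(x)$. This class, studied by Pshenichnyi [12], is not closed under subtraction. Demyanov and Rubinov [4] enlarged it to the class of quasidifferentiable functions, for which

$$f'(x;d)=\max_{v\in\underline\partial f(x)}\langle v,d\rangle+\min_{w\in\bar\partial f(x)}\langle w,d\rangle . \tag{1.1}$$

The basic example is $f=g-h$ with $g$ and $h$ subdifferentiable. Here one may take $[\underline\partial f,\bar\partial f]=[\partial g,-\partial h]$, and then

$$\underline\partial f(x)+\bar\partial f(x)=\partial g(x)-\partial h(x),\qquad \bar\partial f(x)-\bar\partial f(x)=\partial h(x)-\partial h(x). \tag{1.2}$$

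The pair in (1.1) is not unique. To obtain an object whose continuity can be studied, Xia [17] considered the sets

$$\bigcap\big(\underline\partial f(x)+\bar\partial f(x)\big),\qquad \bigcap\big(\bar\partial f(x)-\bar\partial f(x)\big), \tag{1.3}$$

with intersections over all quasidifferentials at $x$. He also introduced the corresponding directional subderivative $\underline f'$ and superderivative $\bar f'$. We call the pair (1.3) the *kernel*. It is a quasidifferential when $n=2$ [5], but not always when $n=3$ [7]; see also [18].

These constructions split the derivative one point at a time. Does the splitting come from a splitting $f=g-h$ of the function? Can $g$ and $h$ be chosen so that (1.2) is the kernel everywhere? We prove the following.

* An upper semicontinuous mapping with compact convex values is, up to pointwise translations, the subdifferential of a locally Lipschitz subdifferentiable function if and only if it satisfies a condition on its faces (Theorem 3.6).
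* A locally Lipschitz quasidifferentiable $f$ splits if it has an upper semicontinuous choice of minimal quasidifferentials. If it has least quasidifferentials and $\bar f'(\cdot\,;d)$ is upper semicontinuous for all $d$, it splits so that (1.2) equals (1.3). The latter splitting is unique up to a differentiable function (Theorem 3.7).
* For $n\ge2$ there are Lipschitz quasidifferentiable functions that split on no open set. One has upper semicontinuous quasidifferentials. Another has least quasidifferentials and a kernel of the first Baire class, made of segments and points (Section 4).

Earlier integration theorems for set-valued mappings, such as those of Rockafellar [13, Sec. 24] and of Daniilidis, Georgiev and Penot [3], assume a cyclic condition. None is needed here, because translations are allowed, and translations cancel in (1.2). The closest construction known to us is that of Marchese and Schioppa [9], who prescribe blowups of a Lipschitz function outside a set of small measure. We prescribe the nonlinear part of the derivative at every point. Lemma 3.2 is a nonlinear relative of the extension theorems in [1], [8]. Lemma 3.4 uses a standard approximation by path integrals, cf. [2]. Lemma 4.3 iterates the observation, basic to Preiss [11], that a kink along a direction produces a steeper direction.

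## 2. THE KERNEL AND THE FACE CONDITION

Let $\mathbf U$ be the closed unit ball, and let $\mathcal K$ be the space of nonempty compact convex sets with the Hausdorff distance $d_H$. For $C\in\mathcal K$, let $p_C$ be its support function and $C_e=\{v\in C:\langle v,e\rangle=p_C(e)\}$ its face in the direction $e$. Then

$$p_{C_e}(z)\le p_C(e+z)-p_C(e)\le p_C(z),\qquad p_{C_e}=p_C'(e;\cdot). \tag{2.1}$$

We use the Steiner point of $C$, which belongs to $C$, depends continuously on $C$ and commutes with translations [14]. Positively homogeneous functions are normed by their supremum on $\mathbf U$. The contingent cone of a set $P$ at $x$ is $T_P(x)$. *Curves* are Lipschitz, and u.s.c. and l.s.c. stand for upper and lower semicontinuous.

A *cover* is a countable family of compact sets whose union is $S$. Any two covers have a common refinement. A mapping from $S$ to a separable metric space is *of the first class* if preimages of open sets are $F_\sigma$. Equivalently, for each $\varepsilon>0$ its oscillation is at most $\varepsilon$ on every member of some cover. A u.s.c. mapping $B:S\to\mathcal K$ is of the first class, because the functions $x\mapsto p_{B(x)}(d)$ are u.s.c. and countably many $d$ determine the topology of $\mathcal K$.

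Throughout Sections 2 and 3, $f$ is locally Lipschitz and quasidifferentiable on $S$.

**DEFINITION 2.1** *A set $B\in\mathcal K$ is admissible at $x$ if $f'(x;\cdot)+p_B=p_A$ for some $A\in\mathcal K$, that is, if $[A,-B]$ is a quasidifferential. The set $B$ and the pair $[A,-B]$ are called minimal if no proper subset of $B$ is admissible, and least if every admissible set contains a translate of $B$.*

Every admissible set contains a minimal one [10]. For $n\le2$ the minimal ones are translates of one another [6], [15], so a least quasidifferential exists. Xia's derivatives are

$$\underline f'(x;d)=\inf p_{A-B}(d),\qquad \bar f'(x;d)=\inf p_{B-B}(d),$$

with infima over all quasidifferentials $[A,-B]$. A least pair attains both infima, and the kernel is then $[A-B,\,B-B]$. Nested members of $\mathcal K$ with equal widths in all directions coincide. Hence

$$B\text{ least},\quad C\text{ admissible},\quad C-C=B-B\quad\Longrightarrow\quad C\text{ is a translate of }B. \tag{2.2}$$

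**LEMMA 2.2** *Let $u$ be locally Lipschitz and directionally differentiable on $S$, and let $\varepsilon>0$. There is a cover, each member $P$ of which satisfies*

$$|u'(x;e+z)-u'(x;e)-u'(x';z)|\le\varepsilon|z|,\qquad\forall\,x,x'\in P,\ e\in T_P(x),\ z\in\mathbf R^n. \tag{2.3}$$

*In particular, $x\mapsto u'(x;\cdot)$ is of the first class.*

PROOF Let $\varphi$ run through a countable dense set of continuous positively homogeneous functions, and let $m\in\mathbf N$. Let $P$ consist of the $x$ with $|x|\le m$, $\operatorname{dist}(x,\mathbf R^n\setminus S)\ge2/m$ and

$$|u(x+z)-u(x)-\varphi(z)|\le\tfrac\varepsilon2|z|\qquad\text{for }|z|\le1/m .$$

These sets are compact. They cover $S$ because $u(x+z)=u(x)+u'(x;z)+o(|z|)$.

Let $x+t_ie_i\in P$, where $t_i\downarrow0$ and $e_i\to e$. Apply the inequality at $x+t_ie_i$ with increment $t_iz$, divide by $t_i$, and pass to the limit. This gives $|u'(x;e+z)-u'(x;e)-\varphi(z)|\le\frac\varepsilon2|z|$. The same holds at $x'$ with $e=0$, and (2.3) follows. □

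**DEFINITION 2.3** *A primitive of $B:S\to\mathcal K$ is a locally Lipschitz subdifferentiable function $h$ such that $\partial h(x)$ is a translate of $B(x)$ for every $x\in S$. The mapping $B$ satisfies the face condition if for every $\varepsilon>0$ there is a cover, each member $P$ of which satisfies*

$$B(x)\subset B(x)_e+\varepsilon\mathbf U,\qquad\forall\,x\in P,\ e\in T_P(x). \tag{2.4}$$

Translating the sets $B(x)$ does not affect (2.4). The inclusion (2.4) implies

$$p_{B(x)-B(x)}(e)\le\varepsilon|e| . \tag{2.5}$$

**PROPOSITION 2.4** *A mapping with a primitive satisfies the face condition. If $B$ satisfies the face condition and $K=B-B$, then for every curve $\gamma$ in $S$*

$$p_{K(\gamma(t))}(\dot\gamma(t))=0\quad\text{for almost all }t. \tag{2.6}$$

PROOF For the first assertion, apply (2.3) to the primitive with $x'=x$, and use the equality in (2.1).

For the second, take a cover as in (2.4). Only countably many points of each set $\gamma^{-1}(P)$ are isolated from the right. Hence for almost every $t$ there is a member $P\ni\gamma(t)$ with $\dot\gamma(t)\in T_P(\gamma(t))$. Now use (2.5) and let $\varepsilon\to0$ along a sequence. □

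**PROPOSITION 2.5** *If $B$ is of the first class and $B(x)$ is a minimal admissible set at every $x$, then $B$ satisfies the face condition.*

PROOF Let $[A(x),-B(x)]$ be the corresponding quasidifferentials. For $l\in\mathbf N$ take a cover $\mathcal P_l$ on whose members $B$ oscillates by at most $1/l$ and $f$ satisfies (2.3) with constant $1/l$. Fix $\varepsilon>0$. It suffices to show that each $x_0$ belongs to a member of some $\mathcal P_l$ that satisfies (2.4).

Otherwise there are $P_l\in\mathcal P_l$ containing $x_0$, points $x_l\in P_l$ and vectors $e_l\in T_{P_l}(x_l)$ such that the faces $C_l=B(x_l)_{e_l}$ satisfy $d_H(C_l,B(x_l))>\varepsilon$. Since $B(x_l)\to B(x_0)$, a subsequence of $(C_l)$ converges to a proper subset $C$ of $B(x_0)$. By (2.1) and (2.3),

$$\|p_{A(x_l)_{e_l}}-p_{C_l}-f'(x_0;\cdot)\|\le1/l .$$

Thus $f'(x_0;\cdot)+p_C$ is a limit of sublinear functions. So $C$ is admissible at $x_0$, contrary to minimality. □

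**PROPOSITION 2.6** *Suppose that at every $x$ there is a least admissible set, and let $B(x)$ be such a set with Steiner point $0$. If $B-B$ is of the first class, then so is $B$.*

PROOF Take covers $\mathcal P_l$ on whose members $B-B$ and $x\mapsto f'(x;\cdot)$ oscillate by at most $1/l$. Fix $x_0$ and let $x_0,x_l\in P_l\in\mathcal P_l$. The sets $B(x_l)\subset B(x_l)-B(x_l)$ are uniformly bounded. Each cluster point $C$ of this sequence is admissible at $x_0$, has Steiner point $0$, and satisfies $C-C=B(x_0)-B(x_0)$. By (2.2), $C=B(x_0)$.

Hence the oscillation of $B$ on $P_l$ tends to zero. For each $\varepsilon>0$, the members of $\bigcup_l\mathcal P_l$ on which it is at most $\varepsilon$ therefore form a cover. □

## 3. A PRIMITIVE FOR A MAPPING WITH SEMICONTINUOUS WIDTHS

We cut $p_{B(x)}$ into dyadic layers and integrate each layer separately. The main difficulty is to bound the Lipschitz constant for a layer independently of the cover used, so that the results can be summed.

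A *layer* on $S$ is a family $(\Delta_x)_{x\in S}$ of nonnegative positively homogeneous functions, together with a mapping $K:S\to\mathcal K$, such that:

(C1) $K$ is u.s.c., $K(x)=-K(x)\subset\mathbf U$, and (2.6) holds for every curve;

(C2) $|\Delta_x(z)-\Delta_x(z')|\le p_{K(x)}(z-z')$ for all $x,z,z'$;

(C3) for every $\varepsilon>0$ there is a cover, each member $P$ of which satisfies

$$|\Delta_x(e+z)-\Delta_{x'}(z)|\le\varepsilon|z|,\qquad\forall\,x,x'\in P,\ e\in T_P(x),\ z\in\mathbf R^n .$$

In particular, $\Delta_x$ is $1$-Lipschitz, and it vanishes on $T_P(x)$ when $P$ is as in (C3).

**LEMMA 3.1** *Let $B$ be of the first class and satisfy the face condition. Suppose that $B-B$ is u.s.c. and $0\in B(x)$ for all $x$. Then for every $r>0$ the formulas*

$$\Delta_x=\frac{p_{B(x)\cap2r\mathbf U}-p_{B(x)\cap r\mathbf U}}{4r},\qquad K(x)=\frac{B(x)-B(x)}{4r}\cap\mathbf U$$

*define a layer.*

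PROOF (C1) follows from Proposition 2.4. (C2) holds because $(B(x)\cap2r\mathbf U)-(B(x)\cap r\mathbf U)\subset4rK(x)$.

For (C3) we use the following estimate. If $C,C'\in\mathcal K$ both meet $\frac s2\mathbf U$ and $d_H(C,C')\le\eta\le s/2$, then

$$d_H(C\cap s\mathbf U,\ C'\cap s\mathbf U)\le5\eta . \tag{3.1}$$

Indeed, given $b\in C\cap s\mathbf U$, take $b'\in C'$ with $|b'-b|\le\eta$, take $a\in C'\cap\frac s2\mathbf U$, and put $\lambda=2\eta/s$. The point $(1-\lambda)b'+\lambda a$ lies in $C'\cap s\mathbf U$ and within $5\eta$ of $b$.

Let $\eta\le r/2$. Take a cover on whose members $P$ the mapping $B$ oscillates by at most $\eta$ and (2.4) holds with constant $\eta$. Let $x,x'\in P$, $e\in T_P(x)$, $s\in\{r,2r\}$, and put $D=B(x)\cap s\mathbf U$. Since $0\in B(x)$, the face $B(x)_e$ meets $\eta\mathbf U$. Therefore $p_D(e)=p_{B(x)}(e)$ and $D_e=B(x)_e\cap s\mathbf U$. By (2.1) and (3.1),

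$$|p_D(e+z)-p_{B(x)}(e)-p_{B(x')\cap s\mathbf U}(z)|\le10\eta|z| .$$

Subtracting the expressions for the two values of $s$ gives (C3) with $\varepsilon=5\eta/r$. □

In Lemmas 3.2, 3.3 and 3.5 a layer $(\Delta,K)$ is fixed.

**LEMMA 3.2** *Let $P$ be a member of a cover in (C3), let $N$ be a norm, and let $\eta>0$. There is a function $w:\mathbf R^n\to[0,\eta]$ such that $|w(y)-w(y')|\le N(y-y')$ for all $y,y'$, and*

$$w(x+z)=\Delta_x(z)+o(|z|) \tag{3.2}$$

*at every $x\in P$ for which $p_{K(x)}\le N$.*

PROOF We first construct a function $w_0\ge0$, not necessarily continuous, that satisfies (3.2) at all points of $P$.

For each $k\ge1$ enumerate a cover from (C3) with $\varepsilon=1/k$, and intersect its members with $P$. For $x\in P$ let $P_k(x)$ be the first of these sets containing $x$, and let $E_k(x)$ be the union of the preceding ones. Put $P_0(x)=P$. Choose $\delta_1(x)\ge\delta_2(x)\ge\dots>0$, with $\delta_k(x)\le1/k$, such that

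(a) $2\delta_k(x)<\operatorname{dist}(x,E_k(x))$ and $\delta_k(x)\le\operatorname{dist}(x,E_k(x))^2$;

(b) if $0\le l\le k$, $x'\in P_l(x)$ and $|x'-x|\le2\delta_k(x)$, then $\operatorname{dist}(x'-x,T_{P_l(x)}(x))\le|x'-x|/k$.

For $r>0$ let $k(x,r)$ be the largest $k$ with $r\le\delta_k(x)$, or $0$ if there is none. Put $\omega_x(r)=r/\max\{1,k(x,r)\}$, so that $\omega_x(r)=o(r)$. Let $x,x'\in P$, $y\notin P$, $r=|y-x|$ and $r'=|y-x'|$. We claim that

$$\Theta:=|\Delta_x(y-x)-\Delta_{x'}(y-x')|\le6\omega_x(r)+6\omega_{x'}(r'). \tag{3.3}$$

By symmetry assume $r'\le r$. Write $k=k(x,r)$ and $k'=k(x',r')$. If $k=0$, then $\Theta\le r=\omega_x(r)$. Let $k\ge1$. Since $|x'-x|\le2r$, condition (b) with $l=0$ gives $\Delta_x(x'-x)\le2r/k$. Hence

$$\Theta\le2r/k+r'. \tag{3.4}$$

This settles the case $k'=0$. Otherwise put $l=\min\{k,k'\}$. By (a), $x'\notin E_l(x)$. If $x\in E_l(x')$, then

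$$r'\le\delta_l(x')\le|x-x'|^2\le4r^2\le4r/k,$$

and (3.4) suffices again. In the remaining case $P_l(x)=P_l(x')$. By (b) there is $e\in T_{P_l(x)}(x)$ within $2r/k$ of $x'-x$. Then (C3) with $z=y-x'$ gives

$$\Theta\le2r/k+r'/l\le3r/k+r'/k'.$$

This proves (3.3). Set $w_0=0$ on $P$, and for $y\notin P$ set

$$w_0(y)=\max\Big\{0,\ \sup_{x\in P}\big[\Delta_x(y-x)-6\omega_x(|y-x|)\big]\Big\}.$$

By (3.3), $|w_0(y)-\Delta_x(y-x)|\le6\omega_x(|y-x|)$ for $x\in P$ and $y\notin P$. For $y\in P$ we have $\Delta_x(y-x)=o(|y-x|)$ by (b). Thus $w_0$ satisfies (3.2) on $P$.

Finally put

$$w(y)=\min\big\{\eta,\ \inf_\xi\,[w_0(\xi)+N(y-\xi)]\big\}.$$

Only (3.2) needs proof. We have $w\le w_0$. As $y\to x$, only points $\xi$ with $N(y-\xi)\le w_0(y)=O(|y-x|)$ matter in the infimum. For these, by (C2) and $p_{K(x)}\le N$,

$$w_0(\xi)+N(y-\xi)\ge\Delta_x(\xi-x)+N(y-\xi)-o(|y-x|)\ge\Delta_x(y-x)-o(|y-x|).\qquad\square$$

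The next lemma is the essential use of semicontinuity. It provides a bounded allowance $\rho$ for slopes, large enough at nearby points to absorb the slope created by a kink at $x$.

**LEMMA 3.3** *There is an l.s.c. function $\rho:S\to[1,2n^2+1]$ with the following property. For all $x\in S$ and $\tau>0$ there is a neighborhood $V$ of $x$ such that*

$$y\in V,\quad|e|=1,\quad p_{K(y)}(e)=0\quad\Longrightarrow\quad\rho(x)+p_{K(x)}(e)\le\rho(y)+\tau . \tag{3.5}$$

PROOF For $C\in\mathcal K$ with $C=-C\subset\mathbf U$ define

$$\Phi(C)=\int_0^1\log\frac{\operatorname{vol}(C+a\mathbf U)}{\operatorname{vol}(a\mathbf U)}\,da .$$

The integrand lies between $0$ and $n\log(1+1/a)$. Hence $0\le\Phi\le2n$, and $\Phi$ is continuous and increasing.

Let $C'\subset C$ be two such sets, and let $|e|=1$, $p_{C'}(e)=0$ and $q=p_C(e)>0$. Let $Z$ be the section $(C'+a\mathbf U)\cap e^\perp$ and $|Z|$ its $(n-1)$-dimensional volume. The set $C'+a\mathbf U$ lies in a cylinder of volume $2a|Z|$. The set $C+a\mathbf U$ contains two opposite cones with base $Z$ and height $q$, of total volume $2q|Z|/n$. Therefore

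$$\Phi(C)-\Phi(C')\ge\int_0^{q/n}\log\frac q{na}\,da=\frac{p_C(e)}n . \tag{3.6}$$

The resulting inequality is trivial when $q=0$.

Put $\rho(x)=2n^2+1-n\Phi(K(x))$. By upper semicontinuity, the sets $C^y=\operatorname{co}(K(x)\cup K(y))$ tend to $K(x)$ as $y\to x$. Since $\Phi(K(y))\le\Phi(C^y)$, the function $\rho$ is l.s.c. Applying (3.6) to $K(y)\subset C^y$ gives (3.5). □

An l.s.c. function $\sigma$ is an *upper gradient* of a locally Lipschitz function $u$ on an open set $W$ if $|(u\circ\gamma)'|\le\sigma(\gamma)|\dot\gamma|$ almost everywhere, for every curve $\gamma$ in $W$.

**LEMMA 3.4** *Let $\sigma\ge1$ be a bounded l.s.c. upper gradient of $u$ on $W$. For every $\tau>0$ and every positive continuous function $\eta$ on $W$ there is $\psi\in C^\infty(W)$ with $|\psi-u|\le\eta$ and $|\nabla\psi|\le\sigma+\tau$ at every point.*

PROOF Let $D\subset W$ be a closed ball, and choose continuous functions $1\le\sigma_k\uparrow\sigma$ on $D$. Put

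$$u_k(y)=\inf\Big\{u(\gamma(0))+\int_\gamma\sigma_k\,ds\ \Big|\ \gamma:[0,1]\to D,\ \gamma(1)=y\Big\}.$$

The functions $u_k$ increase with $k$, are Lipschitz, and satisfy $u_k\le u$ and $|\nabla u_k|\le\sigma_k$ almost everywhere.

Fix $y$ and choose curves $\gamma_k$ of constant speed that come within $1/k$ of the infimum. Their lengths are bounded, so a subsequence converges uniformly to a curve $\gamma$. Weighted length is l.s.c. under uniform convergence. Hence $\lim_k u_k(y)\ge u(\gamma(0))+\int_\gamma\sigma_l\,ds$ for each $l$. Letting $l\to\infty$ gives

$$\lim_k u_k(y)\ge u(\gamma(0))+\int_\gamma\sigma\,ds\ge u(y).$$

By Dini's theorem, $u_k\to u$ uniformly on $D$. Since $\sigma_k$ is uniformly continuous, mollifying $u_k$ gives, on any smaller concentric ball, smooth functions arbitrarily close to $u$ whose gradients have norm at most $\sigma+\tau/2$.

Join such functions $\psi_i$ by a locally finite smooth partition of unity $\{\chi_i\}$ with compact supports. For $\psi=\sum\chi_i\psi_i$ we have

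$$\nabla\psi=\sum\chi_i\nabla\psi_i+\sum(\psi_i-u)\nabla\chi_i .$$

Both estimates follow when each $\psi_i$ is close enough to $u$. □

**LEMMA 3.5** *If $S$ is convex, there is a directionally differentiable function $u$ on $S$, Lipschitz with constant $L=2n^2+2$, such that $u'(x;\cdot)-\Delta_x$ is linear for every $x\in S$.*

PROOF Let $P_1,P_2,\dots$ be a cover from (C3). Put

$$W_m=S\setminus(P_1\cup\dots\cup P_{m-1}),\qquad d_m(y)=\min\{1,\operatorname{dist}(y,\mathbf R^n\setminus W_m)^2\}.$$

Let $\rho$ be as in Lemma 3.3. Starting with $u_0=0$, we construct $L$-Lipschitz functions $u_m$ on $S$ such that

(i) $\rho+1-2^{-m}$ is an upper gradient of $u_m$ on $W_m$;

(ii) $|u_m-u_{m-1}|\le2^{-m}d_m$;

(iii) $u_m'(x;\cdot)$ exists and differs from $\Delta_x$ by a linear function, for all $x\in P_m\cap W_m$.

Suppose $u_{m-1}$ is given. Put $\alpha=1-2^{1-m}$ and $\tau=2^{-m}/5$. By Lemma 3.4 there is $\psi\in C^\infty(W_m)$ with

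$$|\psi-u_{m-1}|\le\tau d_m,\qquad|\nabla\psi|\le\rho+\alpha+\tau .$$

For $x\in W_m$ consider the norm $N_x=p_{K(x)}+\tau|\cdot|$. Choose an open neighborhood $V_x\subset W_m$ on which (3.5) holds, $p_{K(y)}\le N_x$, and $|\nabla\psi(y)|\le\rho(x)+\alpha+2\tau$. Then

$$y\in V_x,\quad|e|=1,\quad p_{K(y)}(e)=0\quad\Longrightarrow\quad|\nabla\psi(y)|+N_x(e)\le\rho(y)+\alpha+4\tau . \tag{3.7}$$

Take a locally finite smooth partition of unity $\{\chi_i\}$ on $W_m$, with $\chi_i$ compactly supported in some $V_{x_i}$. Choose $\eta_i>0$ so small that $\sum\eta_i|\nabla\chi_i|\le\tau$ and $\sum\eta_i\chi_i\le\tau d_m$. Let $w_i$ be given by Lemma 3.2 for $P_m$, $N_{x_i}$ and $\eta_i$. Define

$$u_m=\psi+\sum\chi_iw_i\ \text{ on }W_m,\qquad u_m=u_{m-1}\ \text{ on }S\setminus W_m .$$

Property (ii) is clear. Property (iii) follows from (3.2) and $\sum\chi_i=1$. Along a curve $\gamma$ in $W_m$, (2.6) and (3.7) give almost everywhere

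$$|(u_m\circ\gamma)'|\le\sum\chi_i(\gamma)\big(|\nabla\psi(\gamma)||\dot\gamma|+N_{x_i}(\dot\gamma)\big)+\tau|\dot\gamma|\le(\rho(\gamma)+\alpha+5\tau)|\dot\gamma| .$$

This is (i). Thus $u_m$ is locally $L$-Lipschitz on $W_m$, and by (ii) it is continuous on $S$. If a segment is not contained in $W_m$, divide it at its first and last points outside $W_m$, where $u_m=u_{m-1}$. This shows that $u_m$ is $L$-Lipschitz on $S$.

By (ii), the $u_m$ converge to an $L$-Lipschitz function $u$. Each $x\in S$ lies in some $P_m\cap W_m$. For $l>m$ we have $x\notin W_l$, so $|u(y)-u_m(y)|\le|y-x|^2$. Hence $u'(x;\cdot)=u_m'(x;\cdot)$. □

We can now prove the integration theorem.

**THEOREM 3.6** *Let $B:S\to\mathcal K$ be u.s.c. or, more generally, let $B$ be of the first class with $B-B$ u.s.c. Then $B$ has a primitive if and only if it satisfies the face condition. In that case, if $S$ is convex and all $B(x)$ have diameter at most $1$, there is a primitive with Lipschitz constant at most $8n^2+8$.*

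PROOF Necessity is part of Proposition 2.4. For sufficiency, subtract the Steiner points, which preserves the general hypothesis and gives $0\in B(x)$.

First let $S$ be convex and the diameters at most $1$, so that $B(x)\subset\mathbf U$. For $j\ge0$ apply Lemmas 3.1 and 3.5 with $r=2^{-j-1}$, and multiply the resulting function by $4r$. We obtain $h_j$, with Lipschitz constant $2^{1-j}L$, such that

$$h_j'(x;\cdot)=p_{B(x)\cap2^{-j}\mathbf U}-p_{B(x)\cap2^{-j-1}\mathbf U}+\text{a linear function}.$$

Subtract constants so that all $h_j$ vanish at one fixed point. Then $h=\sum h_j$ is $4L$-Lipschitz, and by dominated convergence its directional derivatives can be computed term by term. The support functions telescope to $p_{B(x)}$. So $h$ is a primitive.

In general, the diameters are locally bounded. By scaling, $B$ has a primitive on a ball around each point. Join these local primitives by a locally finite smooth partition of unity. By the product rule, the derivative of the result at $x$ is $p_{B(x)}$ plus a linear function. □

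**THEOREM 3.7** *Let $f$ be locally Lipschitz and quasidifferentiable on an open set $S\subset\mathbf R^n$.*

*1. Let $[\underline\partial f(x),\bar\partial f(x)]$ be minimal at every $x$, with $\bar\partial f(\cdot)$ u.s.c. Then there are locally Lipschitz subdifferentiable functions $g,h$ on $S$ and vectors $v(x)$ such that*

$$f=g-h,\qquad\partial g(x)=\underline\partial f(x)+v(x),\qquad\partial h(x)=-\bar\partial f(x)+v(x),\qquad\forall\,x\in S.$$

*2. Suppose that $f$ has a least quasidifferential at every point, which is automatic for $n\le2$, and that $\bar f'(\cdot\,;d)$ is u.s.c. for every $d$. Then there are locally Lipschitz subdifferentiable functions $g,h$ on $S$ such that $f=g-h$ and, for all $x$ and $d$,*

$$\underline f'(x;d)=g'(x;d)+h'(x;-d),\qquad\bar f'(x;d)=h'(x;d)+h'(x;-d). \tag{3.8}$$

*The kernel of $f$ is $[\partial g(x)-\partial h(x),\ \partial h(x)-\partial h(x)]$ at every point. Such $g$ and $h$ are unique up to adding the same everywhere differentiable function to both.*

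PROOF In case 1 put $B=-\bar\partial f$. In case 2 let $B(x)$ be the least admissible set with Steiner point $0$. There $p_{B(x)-B(x)}=\bar f'(x;\cdot)$, so $B-B$ is u.s.c., and $B$ is of the first class by Proposition 2.6.

In both cases $B(x)$ is minimal, so $B$ satisfies the face condition by Proposition 2.5. By Theorem 3.6 it has a primitive $h$. Since $\partial h(x)$ is admissible, $g=f+h$ is subdifferentiable. The sets $\partial g(x)$ and $\partial h(x)$ are obtained from the pair $A(x),B(x)$ of Definition 2.1 by one translation. This gives all the formulas.

If $\tilde g,\tilde h$ is another decomposition satisfying (3.8), then $\partial\tilde h(x)$ is a translate of $\partial h(x)$ by (2.2). Thus $\tilde g-g=\tilde h-h$ is locally Lipschitz and has a linear directional derivative at each point. It is therefore differentiable. □

Minimality can be replaced by a directional form of semicontinuity, of the kind studied by Spingarn [16].

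**COROLLARY 3.8** *Let $B:S\to\mathcal K$ be u.s.c. Suppose that whenever $t_i\downarrow0$, $e_i\to e$ and $b_i\in B(x+t_ie_i)$, all cluster points of $(b_i)$ lie in $B(x)_e$. Then $B$ has a primitive. If, in addition, every $B(x)$ is admissible for $f$, then $f$ is a difference of two locally Lipschitz subdifferentiable functions.*

PROOF Take a cover on whose members $B$ oscillates by at most $\varepsilon$. Let $x$ and the points $x+t_ie_i$ belong to one member, and let $b\in B(x)$. Choose $b_i\in B(x+t_ie_i)$ within $\varepsilon$ of $b$. Passing to a cluster point gives (2.4). □

## 4. OTHER RESULTS

We show that the main hypotheses of Theorem 3.7 are needed. The examples are built in the plane. For $n>2$, regard them as functions of the first two coordinates and restrict any decomposition to a plane. The following lemma allows us to make no continuity assumption on $g$ and $h$.

**LEMMA 4.1** *A subdifferentiable function $u$ on a nonempty open subset of $\mathbf R^2$ is Lipschitz on some open square.*

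PROOF Let $E_m$ be the set of $x$ with $|u(x+z)-u(x)|\le m|z|$ for all $z$ parallel to an axis with $|z|\le1/m$. By Baire's theorem some $E_m$ is dense in a square of side less than $1/m$, with sides parallel to the axes. For $x,x'\in E_m$ in this square, comparison with the point $(x_1',x_2)$ gives $|u(x)-u(x')|\le2m|x-x'|$.

If $y$ is any point of the square and $E_m\ni x\to y$, then $u(x)-u(x_1,y_2)\to0$. Also $u(x_1,y_2)\to u(y)$, by directional differentiability at $y$. So the estimate extends to the whole square. □

**PROPOSITION 4.2** *For $n\ge2$ there is a Lipschitz function on $\mathbf R^n$ that has quasidifferentials with both $\underline\partial f(\cdot)$ and $\bar\partial f(\cdot)$ u.s.c., but is not a difference of two subdifferentiable functions on any nonempty open set.*

PROOF In polar coordinates let $H_i=r\cos(2^i\theta)/(4^i-1)$ for $i\ge1$. This function is Lipschitz with constant $\lambda_i=2^{1-i}$. On the unit circle $H_i+H_i''=-\cos(2^i\theta)$, so $H_i+|\cdot|$ is sublinear. Take a dense sequence of distinct points $x_i$ and put

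$$f(x)=\sum_i\big[H_i(x-x_i)-H_i(-x_i)\big].$$

The derivative $f'(x_i;\cdot)$ is $H_i$ plus a linear function, and at all other points the derivative is linear. Put $\beta(x_i)=2\lambda_i$ and $\beta=0$ elsewhere. As $y\to x$ with $y\ne x$, termwise differentiation gives

$$\limsup\|f'(y;\cdot)-f'(x;\cdot)\|\le\beta(x),\qquad\beta(y)\to0 .$$

Hence $B(x)=(1+\beta(x))\mathbf U$ is admissible, and both $p_{B(x)}(d)$ and $f'(x;d)+p_{B(x)}(d)$ are u.s.c. in $x$.

If $C$ is admissible at $x_i$, then $p_C+p_C''\ge\max\{0,\cos(2^i\theta)\}$ as measures on the circle. Thus $\int_0^{2\pi}p_C\,d\theta\ge2$, and $\operatorname{diam}C\ge2/\pi$.

Suppose that $f=g-h$ on an open set, with $g,h$ subdifferentiable. By Lemma 4.1 and Proposition 2.4, $\partial h$ satisfies the face condition on a square. Take $\varepsilon=1/4$. By Baire's theorem some member of the cover has interior points, and (2.5) gives $\operatorname{diam}\partial h\le1/4$ at all of them. One of them is an $x_i$, a contradiction. □

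The second example has the simplest possible derivatives. Its convex and concave kinks cancel one another's effect on the slope, whereas in $g+h$ they would all be convex and their effects would accumulate.

**LEMMA 4.3** *For every open disc $D$ and every $k\ge1$ there is a $12$-Lipschitz function $\varphi$ on $\mathbf R^2$, vanishing outside $D$, with the following properties.*

*1. At every point $\varphi'(x;z)=\langle a(x),z\rangle+c(x)|\langle\nu(x),z\rangle|$ with $|\nu(x)|=1$, and $\{c\ne0\}$ is a nowhere dense subset of $D$.*

*2. Let $u$ be subdifferentiable and $M$-Lipschitz on $D$. If $u'(x;\nu(x))+u'(x;-\nu(x))\ge2\kappa$ wherever $|c(x)|=1$, then $M\ge\kappa\sqrt k$.*

PROOF Define $\theta_i\in(0,\pi/2]$ by $\sin\theta_i=1/\sqrt{i+1}$. We construct generations $i=0,\dots,k$ of oriented compact segments, and functions $\Sigma_0,\dots,\Sigma_k$.

The segments $I$ of generation $i$ will lie in pairwise disjoint open sets $G_I$. On $G_I$ the sum $\Sigma_0+\dots+\Sigma_{i-1}$ will be affine, with gradient $ae+b\nu$, where $|a|\le1$ and $|b|\le2$. Here $e$ is the unit direction of $I$ and $\nu$ is a unit normal. Generation $0$ is one segment in $G_I=D$.

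Given $I$, use coordinates $(s,t)$ along $e$ and $\nu$, with $I\subset\{t=0\}$. Choose $\zeta=\pm1$ with $\zeta a\le0$, and put

$$\varphi_I(s,t)=\chi(s)\,\beta(t/\delta)\,(\zeta|t|-bt).$$

Here $\chi$ and $\beta$ are smooth cutoffs with values in $[0,1]$. The function $\chi$ equals $1$ on a neighborhood of the $s$-range of $I$ and is supported in a slightly longer interval. The function $\beta$ equals $1$ near $0$, is supported in $[-1,1]$, and has $|\beta'|\le2$. For small $\delta$, the support of $\varphi_I$ is a compact subset of $G_I$, the function $\varphi_I$ is $10$-Lipschitz, and

$$|\varphi_I|\le\operatorname{dist}(\cdot,\mathbf R^2\setminus G_I)^2 . \tag{4.1}$$

Let $\Sigma_i$ be the sum of the $\varphi_I$ over generation $i$. On two thin open rectangles, one on each side of $I$ and slightly longer than $I$, the sum $\Sigma_0+\dots+\Sigma_i$ is affine with gradient $ae\pm\zeta\nu$.

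If $i<k$, put $e_\pm=e\cos\theta_i\pm\nu\sin\theta_i$. For every sufficiently small $r=4^{-l}$ and every $(s,0)\in I$ with $s\in r\mathbf Z$, take the two segments that start at $(s,\pm r)$, have direction $e_\pm$, and end on $t=\pm2r$. These are the *children* of $I$. They are disjoint, lie in the two rectangles, and accumulate only on $I$. So they have pairwise disjoint open neighborhoods inside the rectangles. The slope along a child is $a\cos\theta_i+\zeta\sin\theta_i$, which lies in $[-1,1]$ because $\zeta a\le0$. The whole gradient there has norm at most $\sqrt2$. The induction can therefore continue.

Put $\varphi=\Sigma_0+\dots+\Sigma_k$. The $i$-th partial sum is continuous, is locally $12$-Lipschitz on the sets $G_I$ of generation $i$, and equals the preceding sum elsewhere. As in Lemma 3.5, it is $12$-Lipschitz.

By (4.1), $\Sigma_i$ has derivative zero outside the sets $G_I$. So it fails to be differentiable only on the segments $\{t=0\}\cap\operatorname{supp}\varphi_I$, where its derivative has the form in assertion 1 with $c=\zeta\chi(s)$. These segments are pairwise disjoint over all generations. Within one generation they lie in disjoint open sets, so their union is nowhere dense. There are finitely many generations, and assertion 1 follows. Note that $|c|=1$ on every $I$.

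For assertion 2, let $\mu_i$ be the supremum of the mean slopes of $u$ along the segments of generation $i$. Let $I$ be one of them, with $i<k$. At some interior point $x$ of $I$ the restriction $u|_I$ has a derivative $q$ not smaller than its mean slope. Then $u'(x;\pm e)=\pm q$, and sublinearity gives

$$u'(x;se+t\nu)=qs+u'(x;t\nu).$$

So $u'(x;\cdot)$ is linear on each of the half-planes $\pm t\ge0$. For each small $r=4^{-l}$ there is a child on each side within distance $O(r)$ of $x$, of length $r/\sin\theta_i$. The mean slopes of $u$ along these children tend to $u'(x;e_\pm)$. Moreover,

$$\tfrac12\big(u'(x;e_+)+u'(x;e_-)\big)\ge q\cos\theta_i+\kappa\sin\theta_i .$$

Hence $\mu_{i+1}\ge(\sqrt i\,\mu_i+\kappa)/\sqrt{i+1}$. By induction $M\ge\mu_k\ge\kappa\sqrt k$. □

**THEOREM 4.4** *For $n\ge2$ there is a Lipschitz function $f$ on $\mathbf R^n$ such that:*

*1. At every point $f'(x;z)=\langle a(x),z\rangle+c(x)|\langle\nu(x),z\rangle|$.*

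*2. At every point $f$ has a least quasidifferential. The two sets of the kernel are segments or points, and they form bounded mappings of the first class.*

*3. On no nonempty open set is $f$ a difference of two subdifferentiable functions.*

PROOF Let $O_1,O_2,\dots$ be a base of the plane consisting of discs of radius at most $1$. Choose inductively a disc $D_j\subset O_j$ on which $\varphi_1,\dots,\varphi_{j-1}$ are differentiable, and let $\varphi_j$ be given by Lemma 4.3 for $D_j$ and $k=16^j$. Put

$$f=\sum_j2^{-j}\varphi_j .$$

The series can be differentiated term by term, and at each point at most one term is not differentiable. This gives assertion 1.

If $c(x)\ge0$, then $B(x)=\{0\}$ is least. If $c(x)<0$, every admissible set has the segment $B(x)=[c(x),-c(x)]\,\nu(x)$ as a summand, so this segment is least. In both cases

$$p_{B(x)}(z)=\tfrac12\max\{0,\,-f'(x;z)-f'(x;-z)\}.$$

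Thus the kernel depends continuously on $f'(x;\cdot)$, and Lemma 2.2 gives assertion 2.

Suppose that $f=g-h$ on an open set, with $g,h$ subdifferentiable. By Lemma 4.1, $u=g+h$ is $M$-Lipschitz on a square, for some $M$. This square contains $D_j$ for infinitely many $j$. At a point where the coefficient $c$ of $\varphi_j$ is $\pm1$, the nonnegative numbers

$$g'(x;\nu)+g'(x;-\nu)\qquad\text{and}\qquad h'(x;\nu)+h'(x;-\nu)$$

differ by $2^{1-j}$. Their sum is therefore at least $2^{1-j}$. Lemma 4.3 with $\kappa=2^{-j}$ gives $M\ge2^{-j}4^j$ for infinitely many $j$, which is impossible. □

**REMARK** The least pairs of this function attain $\underline f'$ and $\bar f'$, so they form uniformly bounded ⊛-equivalent subfamilies in the sense of [17]. That hypothesis alone therefore does not give a decomposition. The conditions of Theorem 3.7 are sufficient ones; we do not characterize all differences of subdifferentiable functions.
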